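# Twofold Universal Prediction of Noisy Individual Sequences: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual binary sequence is to be predicted from noisy observations of its past, and the law of the noise is known only to belong to a given family. Weissman and Merhav showed that a predictor can compete with a finite set of experts if some function of a single observation estimates the clean bit without bias throughout the family. We ask what is actually needed.

For an arbitrary family of memoryless channels, we show that individual sequences are essentially no harder than coin tosses. Under every bounded convex loss, the asymptotic price of not knowing the channel equals the minimax excess risk for an i.i.d. Bernoulli input. Under the square and absolute losses, the rates also agree up to logarithmic factors. These factors do not depend on the family or on the observation alphabet, and the channel need not be learnable. For noise with arbitrary memory, the square-loss regret is characterized by the error in estimating sums of clean bits in hindsight. Approximate unbiasedness is shown to be necessary when the channel varies arbitrarily with time.

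## 1 Introduction

Suppose that the bits $x_1,x_2,\ldots$ of a deterministic sequence pass through a noisy channel. At time $t$, a predictor that has seen the outputs $y_1,\ldots,y_{t-1}$ announces $P_t$ and is charged $L(x_t,P_t)$. It never sees the clean bits, and it wishes to do nearly as well as the best of $N$ experts.

This problem was treated by Weissman and Merhav [20]. They call a predictor *twofold universal* if it succeeds for every sequence and for every noise law in a given family. Their Section 2.A gives a sufficient condition: there is one function $h$ with $Eh(y_t)=x_t$ under every law in the family. One then substitutes $h(y_t)$ for $x_t$ and runs a noise-free algorithm. They also handle a binary symmetric channel with unknown crossover probability under the absolute loss, where such an $h$ is known up to scale.

Later work mostly uses the same mechanism or assumes a known channel. Examples are finite-state prediction [21], filtering [22], and sharp regret bounds for binary and additive noise [18], [2]. Channel uncertainty for stationary sources is studied in [9]. The theory of partial monitoring [19], [16] and its extension in [8] let the adversary change the noise law at every step. Recent general bounds for environments with a fixed unknown component [4], [13] involve the logarithm of the size of the unknown class. To our knowledge, no necessary and sufficient condition for twofold universality has been given.

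We give such conditions. The main one concerns a fixed but unknown memoryless channel. Let $r(m)$ be the minimax excess risk in predicting one toss of a coin of unknown bias from $m$ earlier tosses seen through the channel. Then twofold universality holds if and only if $r(m)\to0$. Under the square and absolute losses, the minimax regret over individual sequences is

$$\max_{m\le n}\ m\,r(m)$$

up to factors logarithmic in $n$ and $N$. There is no additional charge for the size of the family.

For an illustration, let $y_t=x_t\mu+w_t$, where $w_t$ is standard Gaussian noise in $\mathbb R^d$ and $\mu$ is an unknown unit vector. Every unbiased $h$ has variance at least $d$, and learning $\mu$ takes on the order of $d$ observations. Nevertheless, the square-loss regret is $\min\{n,\sqrt d\}$, up to logarithmic factors.

Several tools are borrowed. Bounding regret through the minimax theorem is standard [1]. The dyadic decomposition behind Lemma 3 comes from martingale approximation [14], [15]. The averaging over block lengths in Section 3.B follows [6], [17]. The predictor of Section 3.D is related to sampled fictitious play [12], with a statistical test in place of the best response.

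Section 2 treats arbitrary noise under the square loss. Section 3 treats an unknown memoryless channel. Section 4 treats arbitrarily varying channels. No attempt is made to optimize the powers of the logarithms.

## 2 Main Results for the General Case

Fix a horizon $n\ge2$. A *noise family* assigns to each index $\alpha\in\mathcal I$ and each $x^n\in\{0,1\}^n$ a law for the observations $y^n$, which take values in an arbitrary measurable alphabet. In this section we assume only that all these laws have densities with respect to one probability measure $\lambda$.

A predictor, or an expert, is a sequence of measurable functions $P_t(y^{t-1})\in[0,1]$. Its cumulative loss is $L_P=\sum_{t\le n}L(x_t,P_t)$. Throughout, $L(0,\cdot)$ and $L(1,\cdot)$ are convex, continuous and $[0,1]$-valued, with $L(0,0)=L(1,1)=0$. This covers the absolute, $\alpha$-powered and Hellinger losses of [20]. Define

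$$V(N,n)=\sup_{|\mathcal F|\le N}\ \inf_P\ \sup_{\alpha,x^n}\Big[EL_P-\min_{F\in\mathcal F}EL_F\Big].$$

Let $\bar V(N,n)$ be the same quantity with $E\min_FL_F$ in place of $\min_FEL_F$. Then $0\le V\le\bar V$. The predictor may depend on $n$ but not on $\alpha$. We say that *twofold universality holds* if $V(N,n)=o(n)$ for every $N$. The letters $c,C$ denote positive absolute constants.

A *selection rule* decides, on the basis of $y^{t-1}$, whether time $t$ is selected. Let $\tau_1<\tau_2<\cdots$ be the selected times, with $\tau_m=\infty$ if there are fewer than $m$. Put $S_m=\sum_{i\le m}x_{\tau_i}$. The *hindsight error* of the family is

$$\mathcal E_n=\sup_{\text{rules},\ m\le n}\ \inf_{\hat S}\ \sup_{\alpha,x^n}\ \frac1m\,E\big[(S_m-\hat S)^2;\ \tau_m\le n\big].$$

Here $\hat S\in[0,m]$ is any function of the observations up to time $\tau_m$. It need not be additive or unbiased. We write

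$$K=\max\{1,\mathcal E_n\}\le n,\qquad \Lambda=\lceil\log_2(2n/K)\rceil .$$

Three lemmas are needed. The first, which is folklore, reduces the problem to two experts.

**Lemma 1** *$V(N,n)\le\lceil\log_2N\rceil\,V(2,n)$.*

*Proof:* Split $2N$ experts into two halves, take a nearly optimal predictor for each half, and regard these predictors as two experts. This gives $V(2N,n)\le V(N,n)+V(2,n)$. □

The second allows us to work with priors.

**Lemma 2** *Let $\mathcal C$ be a closed, bounded, convex subset of a Hilbert space, and let $\{\rho_z\}$ be convex continuous functions on $\mathcal C$. Then*

$$\min_{f\in\mathcal C}\sup_z\rho_z(f)=\sup_\pi\min_{f\in\mathcal C}\sum_z\pi(z)\rho_z(f),$$

*where $\pi$ ranges over finitely supported distributions.*

This is Fan's minimax theorem [7], since $\mathcal C$ is weakly compact and each $\rho_z$ is weakly lower semicontinuous. We apply it to bounded predictors and estimators in $L_2(\lambda)$. Their risks are continuous by bounded convergence. A *prior* will mean a finitely supported distribution on pairs $(\alpha,x^n)$.

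The third lemma is proved in Appendix A. It says that if sums can be estimated in hindsight, then every Bayesian predictor tracks the hidden sequence along every selected subsequence.

**Lemma 3** *Fix a prior and let $a_t=E[x_t\mid y^{t-1}]$. For a selection rule, let $M$ be the number of selected times and let $Z$ be the sum of $x_t-a_t$ over them. Then, with $0/0=0$,*

$$E[Z^2/M]\le CK\Lambda^3 .$$

The terms $x_t-a_t$ are not martingale differences, because the bits are never observed. Without a bound on $\mathcal E_n$, they may all have the same sign.

**Theorem 4** *Under the square loss, for every noise family and all $N\ge2$,*

$$\frac{cK}{\Lambda}-1\le\bar V(N,n)\le CNK\Lambda^4\qquad\text{and}\qquad V(N,n)\le CK\Lambda^4\ln N .$$

*Proof:* The last bound follows from the case $N=2$ and Lemma 1.

*Upper bound.* By Lemma 2, it suffices to bound the regret of the predictor $a$ under an arbitrary prior. For an expert $F$, put $d_t=F_t-a_t$. Then

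$$L_a-L_F=2\sum_td_t(x_t-a_t)-\sum_td_t^2 .$$

Write $|d_t|=\sum_{j=1}^\Lambda2^{-j}b_{t,j}+e_t$, with $b_{t,j}\in\{0,1\}$ and $0\le e_t\le2^{-\Lambda}$. Note that $d_t^2\ge\sum_j4^{-j}b_{t,j}$.

For each $j$ and each sign, select the times at which $b_{t,j}=1$ and $d_t$ has that sign. Let $Z_{j,\pm}$ and $M_{j,\pm}$ be the quantities of Lemma 3 for this rule. Then

$$L_a-L_F\le2n2^{-\Lambda}+\sum_{j,\pm}\big(2^{1-j}|Z_{j,\pm}|-4^{-j}M_{j,\pm}\big)\le K+\sum_{j,\pm}\frac{Z_{j,\pm}^2}{M_{j,\pm}} .$$

The right side is nonnegative, so its maximum over $F$ is at most its sum over $F$. Lemma 3 now gives the bound.

*Lower bound.* Fix $m$, a rule that stops after $m$ selections, and a prior. For $s>0$, consider two experts. One is $a$. The other, $F$, equals $\min\{1,a_t+s/m\}$ at selected times and $a_t$ elsewhere. Truncation at 1 does not increase the loss, so

$$L_a-L_F\ge 2sZ/m-s^2/m .$$

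No predictor has smaller expected loss than $a$ under the prior. Hence

$$\bar V(2,n)\ge E(L_a-L_F)^+\ge\frac{s^2}m\Pr\{Z\ge s\}.$$

The same holds with $-Z$ in place of $Z$. Since $|Z|\le m$, integrating the tails from $s=\sqrt{mK}/2$ gives

$$\frac1mEZ^2\le\frac K4+2\bar V(2,n)\ln\frac{4n}K .$$

On $\{\tau_m\le n\}$, the variable $Z$ is the error of the estimator $\sum_{i\le m}a_{\tau_i}$. By Lemma 2, the right side therefore bounds $\mathcal E_n$. This proves the claim if $\mathcal E_n\ge1$, and otherwise the claim is trivial. □

### A. A Necessary and Sufficient Condition for Twofold Universality

Since $\Lambda$ depends only on $K/n$, Theorem 4 gives an exact criterion.

**Corollary 5** *Under the square loss, $\bar V(N,n)=o(n)$ for every $N$ if and only if $\mathcal E_n=o(n)$.*

The condition of [20] is one way to meet this criterion. Suppose that the observations are independent and that $h(y_t)$ estimates $x_t$ with bias at most $\beta$ and variance at most $\sigma^2$. Taking $\hat S=\sum_{i\le m}h(y_{\tau_i})$, truncated to $[0,m]$, gives

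$$\mathcal E_n\le2n\beta^2+2\sigma^2. \tag{1}$$

## 3 An Unknown Memoryless Channel

Let $\mathcal W$ be any family of channels $W=(W_0,W_1)$ whose output laws have densities with respect to one $\sigma$-finite measure. One unknown $W\in\mathcal W$ acts at all times, and the observations $y_t\sim W_{x_t}$ are independent.

Let $E_\theta$ denote expectation when the inputs are i.i.d. Bernoulli($\theta$). Put

$$\ell(\theta,z)=(1-\theta)L(0,z)+\theta L(1,z),\qquad H(\theta)=\min_z\ell(\theta,z).$$

Both functions are 1-Lipschitz in $\theta$. Define

$$r(m)=\inf_g\ \sup_{W,\theta}\big[E_\theta\,\ell(\theta,g(y^m))-H(\theta)\big],\qquad R_n=\max_{1\le m\le n}m\,r(m).$$

The sequence $r(m)$ is nonincreasing. Let $r(\infty)$ be its limit.

**Theorem 6** *The following hold for every family $\mathcal W$.*

1. *For every loss function,*
$$\lim_{N\to\infty}\liminf_{n\to\infty}\frac{V(N,n)}n=\lim_{N\to\infty}\limsup_{n\to\infty}\frac{V(N,n)}n=r(\infty).$$
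*In particular, twofold universality holds if and only if $r(\infty)=0$.*

2. *Under the square loss, for all $N,n\ge2$,*
$$\frac{c\,(R_n-1)}{\ln n}\le V(N,n)\le C\,(R_n+1)\,\ln^5n\,\ln N .$$

3. *Under the absolute loss, for all $N,n\ge2$,*
$$R_n\le V(N,n)\le C\,R_n\,\ln^2n\,\ln N .$$

The proof occupies Subsections A–D.

### A. The Lower Bounds and a Coupling

**Lemma 7** *Suppose that $z_1,\ldots,z_N$ satisfy $\min_i\ell(\theta,z_i)\le H(\theta)+\delta$ for all $\theta$. Then $m\,r(m)\le V(N,n)+m\delta$ for all $m\le n$.*

*Proof:* Let expert $i$ predict $z_i$ up to time $m$ and 0 afterwards. Let the bits be i.i.d. Bernoulli($\theta$) up to time $m$ and 0 afterwards. A predictor with worst-case regret $v$ satisfies

$$\sum_{t\le m}E_\theta\,\ell(\theta,P_t)\le m(H(\theta)+\delta)+v$$

for all $W$ and $\theta$. Take $g=m^{-1}\sum_{t\le m}P_t$ and use convexity. □

This gives all three lower bounds. For item 1, take a fine grid of points $z_i$. For item 2, take the grid $\{0,1/n,\ldots,1\}$ and apply Lemma 1. For item 3, take $\{0,1\}$ and $\delta=0$.

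In the upper bounds, the bits along a selected subsequence can depend on earlier noise, because the experts read the observations. We handle this with a standard coupling.

Fix $W$, $x^n$ and a selection rule, which may also use independent coins. Take independent i.i.d. sequences $u_1,u_2,\ldots\sim W_1$ and $v_1,v_2,\ldots\sim W_0$. At a selected time, let $y_t$ be the first unused $u$ if $x_t=1$, and the first unused $v$ if $x_t=0$. Generate the other observations separately.

The decision to select $t$ precedes $y_t$. Hence the unused entries are always independent of the past, and $y^n$ has the correct law. After $i$ ones and $j$ zeros have been selected, the selected observations form the multiset

$$D_{i,j}=\{u_1,\ldots,u_i,v_1,\ldots,v_j\}.$$

The binomial law with parameters $(m,i/m)$ has its mode at $i$. So every nonnegative symmetric function $\varphi$ satisfies

$$E\varphi(D_{i,m-i})\le(m+1)\,E_{i/m}\,\varphi(y^m). \tag{2}$$

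Finally, let $k$ be the least odd integer with $k\ge24\ln n$. If each of $k$ independent trials fails with probability at most $1/4$, then a majority fail with probability at most $e^{-k/8}\le n^{-3}$.

### B. General Loss Functions

We prove that $\limsup_n\bar V(N,n)/n\le r(q)$ for all $N$ and $q$. This completes item 1.

Fix $\varepsilon\in(0,1)$ and a rule $g$ on $q$ observations with excess risk at most $r(q)+\varepsilon$. For a multiset $D$, let $\bar g(D)$ be the average of $g$ over all ordered $q$-tuples drawn from $D$ without replacement. We first show that, for all $m$ above some $m_0(q,\varepsilon)$,

$$E\max_{0\le i\le m}\big[\ell(i/m,\bar g(D_{i,m-i}))-H(i/m)\big]\le r(q)+2\varepsilon. \tag{3}$$

By convexity, $\ell(i/m,\bar g(D_{i,m-i}))$ is at most the average $U_i$ of $\ell(i/m,g(\cdot))$ over the tuples. Sampling $q$ bits with and without replacement differ by at most $q^2/m$ in total variation. Thus

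$$EU_i\le H(i/m)+r(q)+\varepsilon+q^2/m .$$

Changing one observation changes $U_i$ by at most $q/m$. The bounded-differences inequality gives $E\max_i(U_i-EU_i)\le q\sqrt{\ln(m+1)/(2m)}$, and (3) follows.

*The predictor.* Divide $[0,1]$ into finitely many intervals on each of which both loss functions vary by at most $\varepsilon$. Classify each time by the intervals that contain the $N$ expert predictions. This gives $J$ selection rules, where $J$ does not depend on $n$.

Put $b=\lceil1/\varepsilon\rceil$, $T=\lceil\varepsilon^{-2}\rceil$ and $m_j=m_0b^j$. For $0\le j\le T$, cut each of the $J$ subsequences into consecutive level-$j$ blocks of length $m_j$. Thus $b$ blocks of level $j$ form a parent block of level $j+1$.

For $j<T$, define a predictor $P^j$ as follows. In the first level-$j$ block of each parent it predicts 0. In every other level-$j$ block it predicts $\bar g$ of the observations in the preceding block. Let $P=T^{-1}\sum_{j<T}P^j$.

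*Its loss.* Set aside the last, incomplete level-$T$ block of each subsequence, at a cost of at most $Jm_T$. For a remaining time $t$, let $\bar x^j_t$ be the mean of the bits in its level-$j$ block. The vectors $\bar x^j-\bar x^{j+1}$ are orthogonal, and their squared norms sum to at most $n$. Therefore

$$\frac1T\sum_{j<T}\sum_t|\bar x_t^j-\bar x_t^{j+1}|\le\frac n{\sqrt T}\le\varepsilon n. \tag{4}$$

For a complete block $B$ with bit mean $\theta_B$ and observations $D_B$, let $\rho_B=\ell(\theta_B,\bar g(D_B))-H(\theta_B)\ge0$. If $B'$ immediately precedes $B$ in the same parent, the loss of $P^j$ on $B$ is at most

$$m_j\big(H(\theta_B)+\rho_{B'}+2|\theta_B-\theta_{B'}|\big).$$

Every expert loses at least $m_j(H(\theta_B)-\varepsilon)$ on $B$. The first blocks of the parents contain at most $\varepsilon n$ times. Compare $\theta_B$ and $\theta_{B'}$ with the mean of their parent, and use (4) and convexity. This gives

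$$L_P-\min_FL_F\le Jm_T+6\varepsilon n+\frac1T\sum_{j<T}m_j\sum_{B\text{ of level }j}\rho_B .$$

Apply the coupling to each block separately. The event that the block begins is independent of its $u$'s and $v$'s, and at most $n/m_j+J$ blocks of level $j$ begin. By (3), the last term has expectation at most $(r(q)+2\varepsilon)(n+Jm_T)$. Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$. □

### C. The Square Loss

By Theorem 4, it suffices to show that $\mathcal E_n\le C(R_n+1)\ln n$. For $m<k$, the normalized error is trivially at most $k$.

For $m\ge k$, put $q=\lfloor m/k\rfloor$. Take an estimator of $\theta$ from $q$ observations with mean square error at most $(R_n+1)/q$, and put

$$\varepsilon^2=4(R_n+1)/q\le8k(R_n+1)/m .$$

Apply the estimator to $k$ disjoint groups and take the median. Under i.i.d. inputs, the median errs by more than $\varepsilon$ with probability at most $n^{-3}$. Let $\bar g$ be its average over all orderings of the $m$ observations. By convexity, $E_\theta(|\bar g-\theta|-\varepsilon)^+\le n^{-3}$. Then (2) gives

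$$E\max_i\big(|\bar g(D_{i,m-i})-i/m|-\varepsilon\big)^+\le(m+1)^2n^{-3}\le4/n .$$

For any selection rule, apply $\hat S=m\bar g$ to the first $m$ selected observations. Its normalized error is at most $m(2\varepsilon^2+8/n)\le16k(R_n+1)+8$. □

### D. The Absolute Loss

Theorem 4 does not help here. A small $r(m)$ means only that the sign of $\theta-1/2$ can be tested, and $\theta$ itself may be unidentifiable. Moreover, the power function of the test is unknown and need not be monotone. We show that one can nevertheless follow the test, averaged over subsamples of the past.

Let $\chi$ be a symmetric $[0,1]$-valued function of $q$ observations. For $|D|\ge q$, let $\psi(D)$ be the average of $\chi$ over the $q$-element subsets of $D$, and write $\psi_{i,j}=\psi(D_{i,j})$. With $m=i+j$, define

$$\kappa_{i,j}=E\Big[\frac{i+1}{m+2}\,\psi_{i+1,j}+\frac{j+1}{m+2}\,\psi_{i,j+1}-\psi_{i,j}\ \Big|\ u^i,v^j\Big]. \tag{5}$$

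This quantity will measure how much the order of the bits matters. The following bound is proved in Appendix B.

**Lemma 8** *If $m\ge2q$ and $\eta\ge m^{-1/2}$, then*

$$\sum_{i:\ |i/m-1/2|\le\eta}E|\kappa_{i,m-i}|\le C\eta .$$

Put $\sigma_t=2x_t-1$ and $Q=32k(R_n+1)+\sqrt n$.

**Lemma 9** *There are stakes $\psi_t\in[0,1]$, each a function of the previously selected observations, with the following property. For every $W\in\mathcal W$, every $x^n$ and every randomized selection rule,*

$$E\sum_{t\text{ selected}}\psi_t\sigma_t\ \ge\ E\Big(\sum_{t\text{ selected}}\sigma_t\Big)^+-CQ\ln n .$$

*Proof:* Stake 0 until the number of selections reaches the first power of two that is at least $3Q$. This costs at most $6Q$.

Divide the remaining selections into epochs. For a power of two $m_0$, its epoch consists of the selections preceded by $m$ others, where $m_0\le m<2m_0$. Let $i$ and $j$ count the selected ones and zeros. There are at most $\log_2n$ epochs. So it suffices to show that, in each epoch, the expected increase of $(i-j)^+$ exceeds the expected gain $E\sum\psi_t\sigma_t$ by at most $CQ$.

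*The stakes.* Put $\varepsilon=Q/m_0$ and $q=m_0/2$. Then $\max\{m_0^{-1/2},2/m_0\}\le\varepsilon\le1/3$. Since $\lfloor q/k\rfloor\ge m_0/(4k)$, some rule $g$ on $\lfloor q/k\rfloor$ observations has excess risk at most $\varepsilon/8$.

Under the absolute loss, the excess risk equals $|2\theta-1|\,E_\theta|g-1\{\theta>1/2\}|$. So the test $1\{g>1/2\}$ errs with probability at most $1/4$ whenever $|2\theta-1|\ge\varepsilon$. Let $\chi$ be the majority of $k$ such tests on disjoint groups, averaged over all orderings of its $q$ arguments. In state $(i,j)$, we stake $\psi_{i,j}$.

Put $s_{i,j}=(i-j)/(i+j)$. For $i+j\ge m_0$, define the idealized stake

$$\tilde\psi_{i,j}=\begin{cases}\psi_{i,j},&|s_{i,j}|\le\varepsilon,\\ 1\{i>j\},&|s_{i,j}|>\varepsilon.\end{cases}$$

By (2), $E|\psi_{i,j}-\tilde\psi_{i,j}|\le(i+j+1)n^{-3}$. Hence

$$\sum_{m_0\le i+j\le6m_0}E|\psi_{i,j}-\tilde\psi_{i,j}|\le C. \tag{6}$$

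Let $\tilde\kappa$ be defined by (5) with $\tilde\psi$ in place of $\psi$. With $m=i+j$, it vanishes unless $|i-j|\le\varepsilon(m+1)+1$. For $i<2m_0$, that inequality implies $m<6m_0$ and $|i/m-1/2|\le2\varepsilon$. So Lemma 8 and (6) give

$$\sum_{i<2m_0}\ \sum_{j:\ i+j\ge m_0}E|\tilde\kappa_{i,j}|\le Cm_0\varepsilon=CQ. \tag{7}$$

*A potential.* Define

$$\Phi_{i,j}=E\Big[\sum_{l\ge j}(s_{i,l}-s_{i,l+1})\,\tilde\psi_{i,l}\ \Big|\ u^i,v^j\Big],\qquad\text{where}\quad s_{i,l}-s_{i,l+1}=\frac{2i}{(i+l)(i+l+1)} .$$

The sum has finitely many nonzero terms. It is the integral over $[-1,s_{i,j}]$ of a $[0,1]$-valued step function that equals 0 below $-2\varepsilon$ and 1 above $\varepsilon$. Consequently,

$$|\Phi_{i,j}-s_{i,j}^+|\le2\varepsilon,\qquad|\Phi_{i,j}-\tilde\psi_{i,j}s_{i,j}|\le3\varepsilon. \tag{8}$$

Write $E'$ for expectation given $(u^i,v^j)$. We claim that

$$E'\Phi_{i,j+1}-\Phi_{i,j}=\tilde\psi_{i,j}\,\frac{-1-s_{i,j}}{m+1}, \tag{9}$$

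$$E'\Phi_{i+1,j}-\Phi_{i,j}=\tilde\psi_{i,j}\,\frac{1-s_{i,j}}{m+1}+\sum_{l\ge j}\frac{2\,E'\tilde\kappa_{i,l}}{i+l+1}. \tag{10}$$

Identity (9) just removes the first term of the sum. For (10), put $b_l=2l\,\tilde\psi_{i,l}/((i+l)(i+l+1))$. By (5),

$$\frac{2\,E'\tilde\kappa_{i,l}}{i+l+1}=E'\big[(s_{i+1,l}-s_{i+1,l+1})\tilde\psi_{i+1,l}-(s_{i,l}-s_{i,l+1})\tilde\psi_{i,l}+b_{l+1}-b_l\big].$$

Summing over $l\ge j$ gives $E'\Phi_{i+1,j}-\Phi_{i,j}-b_j$. This is (10), since $b_j=\tilde\psi_{i,j}(1-s_{i,j})/(m+1)$.

*Summing along the path.* Consider a time selected in state $(i,j)$, with sign $\sigma$. Condition on everything that precedes its observation. The unused $u$'s and $v$'s are independent of this history, so (9) and (10) apply. By (8), the conditional expected increase of $(i+j)\Phi_{i,j}$ is at most

$$\tilde\psi_{i,j}\,\sigma+3\varepsilon+2\cdot1\{\sigma=1\}\sum_{l\ge j}E'|\tilde\kappa_{i,l}| .$$

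Sum over the epoch and take expectations. Each value of $i$ occurs in at most one step with $\sigma=1$. So the last terms contribute at most $CQ$ by (7), however the path depends on the noise.

The terms $3\varepsilon$ contribute at most $3Q$. By (8), $(i+j)\Phi_{i,j}$ is within $4Q$ of $(i-j)^+$ at both ends of the epoch. Finally, (6) lets us replace $\tilde\psi$ by $\psi$ at a cost of $C$. □

*Proof of the upper bound in item 3:* Let $F$ and $G$ be two experts. Use one selection rule for the times with $F_t>G_t$ and another for the times with $F_t<G_t$. The relevant rule selects $t$ with probability $|F_t-G_t|$. With $\psi_t$ the current stake for that rule, predict

$$P_t=\min\{F_t,G_t\}+|F_t-G_t|\,\psi_t .$$

The absolute loss of a prediction $z$ is $x_t-z\sigma_t$. Therefore

$$E(L_P-L_F)=E\sum_{\text{first rule}}(1-\psi_t)\sigma_t-E\sum_{\text{second rule}}\psi_t\sigma_t .$$

Lemma 9 bounds each of the two terms by $CQ\ln n$, and the same argument applies to $G$. Averaging $P_t$ over the selection coins gives a deterministic predictor with the same expected loss.

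The biases $1/2\pm1/(4\sqrt n)$ cannot be distinguished with small error even from $n$ clean tosses, so $R_n\ge c\sqrt n$. Hence $Q\le CR_n\ln n$, and Lemma 1 completes the proof. □

### E. Examples

**Example 1** *Unknown crossover probability*

Let $\mathcal W$ consist of the binary symmetric channels with crossover probability in $[0,p_0]$, where $0<p_0<1/2$. If the output has bias $\gamma\le1/2$, the possible input biases form the interval

$$\Theta(\gamma)=\Big[\frac{(\gamma-p_0)^+}{1-2p_0},\ \gamma\Big],$$

and the case $\gamma\ge1/2$ is symmetric. The observations depend only on $\gamma$, which can be estimated consistently, and $\Theta(\gamma)$ varies continuously. Hence

$$r(\infty)=\max_\gamma\ \min_z\ \max_{\theta\in\Theta(\gamma)}[\ell(\theta,z)-H(\theta)].$$

This vanishes exactly when $H$ is affine on every $\Theta(\gamma)$, that is, when $H(\theta)$ is a multiple of $\min\{\theta,1-\theta\}$. So the twofold universality found in [20] for the absolute loss extends only to losses with the same Bayes envelope, up to scale. Under the square loss, the price per symbol is exactly $p_0^2/4$.

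**Example 2** *An unknown pulse in Gaussian noise*

Let $W_x=\mathcal N(x\mu,I_d)$, where $\mu$ is an unknown unit vector. We use the classical signal-detection calculation [11]. For $m\ge2$, let $U$ be the average of $\langle y_s,y_t\rangle$ over pairs $s\ne t$. It has mean $\theta^2$ and variance at most $C(d/m^2+\theta^2/m)$.

For the square loss, use

$$(\sqrt{U^+}-\theta)^2\le\min\{|U-\theta^2|,\ (U-\theta^2)^2/\theta^2\}.$$

Taking the first term when $\theta^2\le\sqrt d/m$ and the second otherwise gives $r(m)\le C\sqrt d/m$. For the absolute loss, the test $1\{U>1/4\}$ has excess risk at most $4E|U-\theta^2|\le C(\sqrt d/m+m^{-1/2})$.

In the other direction, compare $\theta=0$ with $\theta=1$ and $\mu$ uniform on $\{\pm d^{-1/2}\}^d$. The $\chi^2$-divergence for $m$ observations is $\cosh^d(m/d)-1\le e^{m^2/(2d)}-1$. So $r(m)\ge c$ for $m\le\sqrt d$, under both losses. Thus, up to absolute constants,

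$$R_n\asymp\min\{n,\sqrt d\}\quad\text{(square loss)},\qquad R_n\asymp\min\{n,\sqrt n+\sqrt d\}\quad\text{(absolute loss)}.$$

**Example 3** *Additive noise without moments*

Let $y_t=x_t+w_t$, where the $w_t$ are i.i.d. with an unknown symmetric density. Assume only that $\Pr\{|w_t|\le b\}\ge3/4$ for a known $b$. Put $\omega=\min\{1,1/b\}$ and $\phi=E\cos\omega w_t$, so that $\phi>0.15$. Then

$$E_\theta\sin\omega y_t=\theta\,\phi\sin\omega,\qquad E_\theta\sin\omega(1-y_t)=(1-\theta)\,\phi\sin\omega .$$

A truncated ratio of sample means estimates $\theta$ with mean square error $O(1/m)$, uniformly over the family. The square-loss regret is therefore $O(\ln^5n\,\ln N)$, with a constant depending only on $b$.

## 4 The Arbitrarily Varying Memoryless Channel

Now let the channel at each time be an arbitrary member of $\mathcal W$, as in Section 4 of [20]. Write $W_xh$ for the mean of $h$ under $W_x$, and put

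$$\beta=\inf_{h\text{ bounded}}\ \sup_{W\in\mathcal W,\ x\in\{0,1\}}|W_xh-x| .$$

The next result uses a familiar duality from the estimation of linear functionals [5] and from partial monitoring [16]. We include it to show where unbiasedness is really needed.

**Theorem 10** *Consider the arbitrarily varying channel under the square loss. If $\beta=0$, twofold universality holds. If $\beta>0$, then $V(2,n)\ge n\beta^2/4$ for all $n$.*

*Proof:* The first claim follows from (1) and Corollary 5.

For the second, fix $0<\beta'<\beta$ and $b>0$. Apply Lemma 2 to the set $\{|h|\le b\}$ and the functions $\pm(x-W_xh)$. This gives finitely supported measures $\nu^+,\nu^-$ on pairs $(W,x)$, of combined mass 1, such that

$$\nu^+\{x=1\}-\nu^-\{x=1\}-b\,\Big\|\int W_x\,d\nu^+-\int W_x\,d\nu^-\Big\|_1\ge\beta' .$$

The norm is at most $1/b$, and hence so is the difference between the two masses. Complete each measure to a probability measure by adding mass at one fixed pair with $x=0$. The resulting biases satisfy $\theta^+-\theta^-\ge\beta'$, and the output laws are within $2/b$ in $L_1$.

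Draw the pairs $(W,x)$ i.i.d. from either measure, and let the experts be the constants $\theta^+$ and $\theta^-$. The two average regrets sum to at least

$$\sum_t\big[E^+(P_t-\theta^+)^2+E^-(P_t-\theta^-)^2\big]\ge n\big(\beta'^2/2-2n/b\big).$$

Let $b\to\infty$ and $\beta'\to\beta$. □

The last two examples show how much is gained when the channel stays fixed.

In Example 3, suppose that a bounded $h$ has bias at most $\varepsilon$ throughout the family. Let $f_0$ be uniform on $[-b,b]$, and let $f$ be any symmetric density. Both $f_0$ and $\frac34f_0+\frac14f$ belong to the family, so $h$ has bias at most $7\varepsilon$ under $f$. If $f$ is uniform on a very long interval, the means of $h$ for $x=0$ and $x=1$ nearly coincide. Hence $\beta\ge1/14$. No approximately unbiased bounded estimator exists, and varying the noise law raises the regret from polylogarithmic to linear.

In Example 2, the function $h(y)=\|y\|^2-d$ is unbiased. But if $\mu$ is redrawn at every step, the $\chi^2$-divergence between $m$ ones and $m$ zeros is at most $e^{m/(2d)}-1$. So the varying channel has regret at least $c\min\{n,d\}$, under both losses. The case $m=1$ also shows that every unbiased $h$ has variance at least $d$ under $W_0$. For the fixed channel, the regret per symbol is already small once $n$ exceeds $\sqrt d$ by a polylogarithmic factor.

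## 5 Conclusion

For a fixed unknown memoryless channel, twofold universal prediction of individual sequences is possible exactly when the corresponding problem for coin tosses can be solved. The asymptotic prices of the two problems coincide for every loss considered. Their rates agree up to logarithmic factors for the square and absolute losses. Under the square loss, estimation in hindsight is the criterion for arbitrary noise, and approximate unbiasedness is the criterion for an arbitrarily varying channel.

We have not determined the rates for other losses or the best logarithmic factors, and the unbounded logarithmic loss is not covered. The predictors of Sections 3.B and 3.D are explicit once a rule for i.i.d. inputs is given. The predictor of Theorem 4 is obtained only through the minimax theorem.

## Appendix A

*Proof of Lemma 3:* Let $\mathcal G_i$ be the $\sigma$-field generated by the observations up to time $\min\{\tau_i,n\}$, with $\mathcal G_0$ trivial. Consider dyadic intervals of ranks, $I=(p2^j,(p+1)2^j]$, and let $e(I)$ be the right endpoint. Call $I$ *complete* if $\tau_{e(I)}\le n$. This event belongs to $\mathcal G_{e(I)}$.

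Let $S_I=\sum_{i\in I}x_{\tau_i}$ if $I$ is complete, and $S_I=0$ otherwise. Put

$$\mu_I=E[S_I\mid\mathcal G_{e(I)}],\qquad\xi_I=S_I-\mu_I .$$

Skipping the first $p2^j$ selections gives another selection rule. Since a conditional mean minimizes the mean square error, the definition of $\mathcal E_n$ and the bound $|\xi_I|\le|I|$ give

$$E\xi_I^2\le|I|\min\{|I|,K\}. \tag{A.1}$$

For a singleton $I=\{i\}$, put $\Delta_I=\mu_I-a_{\tau_i}$ if $I$ is complete, and $\Delta_I=0$ otherwise. The event $\{\tau_i=t\}$ is determined by $y^{t-1}$, so $E[\Delta_I\mid\mathcal G_{i-1}]=0$.

For a longer $I$, with left half $I'$ and right half $I''$, put $\Delta_I=E[\xi_{I'}\mid\mathcal G_{e(I)}]$. This is the revision of the estimate of $S_{I'}$ made while $I''$ is observed, and $E[\Delta_I\mid\mathcal G_{e(I')}]=0$.

Thus, for each fixed length, the $\Delta_I$ taken from left to right are martingale differences. They also satisfy the bound (A.1).

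If $I$ is complete, then $\mu_I=\mu_{I'}+\mu_{I''}+\Delta_I$. By induction,

$$\sum_{i\in I}(x_{\tau_i}-a_{\tau_i})=\xi_I+\sum_{J\subseteq I,\ J\text{ dyadic}}\Delta_J .$$

Let $Z_m=\sum_{i\le m}(x_{\tau_i}-a_{\tau_i})$. For $m\le M$ and $m<2^q$, split $(0,m]$ into its maximal dyadic subintervals, which have distinct lengths. Each level $j<q$ then contributes to $Z_m$ a partial sum of its martingale differences and at most one term $\xi_I$.

Bound the partial sum by Doob's $L_2$ inequality. Bound $\xi_I^2$ by the sum of the squares over the $2^{q-j}$ intervals of that level. This gives

$$\Big\|\max_{m\le M,\ m<2^q}|Z_m|\Big\|_2\le3\cdot2^{q/2}\sum_{j<q}\min\{2^j,K\}^{1/2}\le C\Lambda\,2^{q/2}\min\{2^q,K\}^{1/2}$$

whenever $2^q\le2n$. Splitting according to the events $2^{q-1}\le M<2^q$, we obtain

$$E[Z^2/M]\le C\Lambda^2\sum_{q\ge1:\ 2^q\le2n}\min\{2^q,K\}\le CK\Lambda^3 .\qquad\square$$

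## Appendix B

*Proof of Lemma 8:* First let the inputs be i.i.d. Bernoulli($\theta$), with $0<\theta<1$. Write the Hoeffding decomposition [10] as

$$\chi=\sum_{B\subseteq\{1,\ldots,q\}}\chi_{|B|}(y_B),$$

where each $\chi_d$ with $d\ge1$ has mean zero in each argument. The terms are orthogonal, so the numbers $w_d=\binom qdE_\theta\chi_d^2$ sum to at most 1.

On $m$ observations, $\psi$ is the sum over $d$ of the orthogonal components

$$\psi^{(m,d)}=\frac{\binom qd}{\binom md}\sum_{B\subseteq\{1,\ldots,m\},\ |B|=d}\chi_d(y_B),\qquad E_\theta(\ps^{(m,d)})^2=w_d\,\frac{\binom qd}{\binom md}\le2^{-d}w_d .$$

Let $D$ denote the first $m$ observations and $y$ one more. Averaging over $y$ removes the terms that contain it, so

$$E_\theta[\psi^{(m+1,d)}\mid D]=\Big(1-\frac d{m+1}\Big)\psi^{(m,d)} .$$

The removed terms carry a fraction $d/(m+1)$ of the second moment of $\psi^{(m+1,d)}$. Since $d^22^{-d}\le2$ and $d2^{-d}\le1$,

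$$E_\theta\big(E_\theta[\psi(D\cup y)\mid D]-\psi(D)\big)^2\le\frac2{m^2},\qquad E_\theta\operatorname{Var}\big(\psi(D\cup y)\mid D\big)\le\frac1m. \tag{B.1}$$

Let $\psi^1$ and $\psi^0$ be the means of $\psi(D\cup y)$ when $y\sim W_1$ and $y\sim W_0$, respectively. Let $i$ be the number of ones among the $m$ inputs. The quantity in (5) is

$$\kappa=\big[\theta\psi^1+(1-\theta)\psi^0-\psi(D)\big]+\Big(\frac{i+1}{m+2}-\theta\Big)(\psi^1-\psi^0).$$

The first bound in (B.1) controls the bracket. The second gives $\theta(1-\theta)E_\theta(\psi^1-\psi^0)^2\le1/m$. Also, $E_\theta\big(\frac{i+1}{m+2}-\theta\big)^2\le1/m$. By the Cauchy–Schwarz inequality,

$$\sum_i\binom mi\theta^i(1-\theta)^{m-i}\,E|\kappa_{i,m-i}|=E_\theta|\kappa|\le\frac C{m\sqrt{\theta(1-\theta)}}. \tag{B.2}$$

As a function of $\theta$, the weight $(m+1)\binom mi\theta^i(1-\theta)^{m-i}$ is a beta density. Its mean lies between $i/m$ and $1/2$, and its variance is at most $1/(4m)$. If $|i/m-1/2|\le\eta$, it therefore gives mass at least $3/4$ to the set $\{|\theta-1/2|\le2\eta\}$. Multiplying (B.2) by $m+1$ and integrating over this set proves the lemma. □
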